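\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\B}{{\cal B}}
\newcommand{\Rig}{{\cal R}}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\begin{document}

\title{Range of universality in random matrices with convex level confinement:\\ optimal transport approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ensembles of $n$ levels with logarithmic repulsion are studied, at any $\beta>0$, when the confinement is an arbitrary convex symmetric function of the levels. This class contains all invariant log-concave matrix ensembles, and neither smoothness nor a single-trace form is assumed. We prove that for $\ell=o(\sqrt n)$ the joint distribution of $\ell$ consecutive spacings, measured in a suitable nonrandom unit, approaches that of the Sine$_\beta$ process in total variation. This holds at all but $o(n)$ positions in the spectrum, uniformly in the confinement, and covers the local and the smoothed statistics of the block at once. The scale $\sqrt n$ is exact for this class. For $\sqrt n\ll\ell\le n/2$ we construct convex confinements for which the distance tends to one at all but $o(n)$ positions, even when every spacing is given its own nonrandom unit.
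\end{abstract}
\maketitle

\section{Introduction}

Random-matrix theory describes the spectra of nuclei, chaotic cavities and disordered conductors by replacing an unknown Hamiltonian with a random one \cite{Mehta}. The replacement is justified to the extent that its predictions do not depend on the distribution chosen. Symmetry requires only that this distribution be invariant under a change of basis. The ordered levels $x_1<\dots<x_n$ then have the joint density
\begin{equation}
P(x)=Z^{-1}\exp\Big\{-\beta\Big[F(x)-\sum_{i<j}\ln(x_j-x_i)\Big]\Big\},
\label{model}
\end{equation}
where $F$ is symmetric in its arguments and $\beta=1,2$ or $4$. We shall allow every $\beta>0$.

We call $F:{\bf R}^n\to(-\infty,+\infty]$ a {\it convex confinement} if it is symmetric, convex, lower semicontinuous, finite on some open set, and tends to $+\infty$ at infinity. For the classical values of $\beta$ these functions correspond exactly to the invariant log-concave matrix densities \cite{Davis}. Examples are the traces $F=\sum_iV(x_i)$ with convex confining $V$, convex multi-trace potentials, and the uniform distribution on the unit ball of any invariant norm.

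For traces and $\beta=2$, Freilikher, Kanzieper and Yurkevich \cite{FKY} used orthogonal polynomials to study strongly confined ensembles on all distance scales. They found that both the local correlations and the smoothed long-range correlations are universal, the latter in the form given in Refs.~\cite{BZ}. The rigorous theory has treated these two regimes separately.

The first line of work concerns local statistics. For $\beta=2$ they were obtained in Refs.~\cite{OP}, and for general $\beta$ and sufficiently smooth $V$ in Refs.~\cite{BEY,transport}; see also the recent characterization by loop equations \cite{BH}. Fixed-trace ensembles, smooth pair interactions and perturbative several-matrix models have been treated as well \cite{GG,FG}. Approximate transport maps \cite{transport,FG} also reach Lipschitz functions of a growing number of spacings, again under smoothness assumptions. The second line concerns smoothed statistics, whose Gaussian fluctuations are known for regular single-trace potentials from the global scale down to all mesoscopic scales \cite{CLT}.

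Beyond traces, the two kinds of universality separate. Restricted trace ensembles have universal local correlations but nonuniversal global ones \cite{ACMV}. It is therefore natural to ask over how many consecutive levels universality survives when nothing is known about the confinement except that it is convex.

The present work answers this question. Let $g_i=x_{i+1}-x_i$. Let $\Pi_\ell$ be the law of $\ell$ consecutive spacings of the unit-density Sine$_\beta$ process seen from one of its points, that is, under its Palm measure \cite{Sine,Palm}. For $\beta=2$ this is the sine-kernel process. With $\dtv$ the total variation distance, put
\[
\Delta_k(\ell)=\inf_{\gamma>0}\dtv\big({\rm Law}(g_k/\gamma,\dots,g_{k+\ell-1}/\gamma),\,\Pi_\ell\big).
\]
Define $\Delta_k^*(\ell)\le\Delta_k(\ell)$ in the same way, but with a separate constant $\gamma_j$ for each spacing.

\medskip\noindent{\bf Theorem 1.} {\it Fix $\beta>0$ and let $\ell=\ell_n=o(\sqrt n)$. Then, with the supremum taken over all convex confinements on ${\bf R}^n$,}
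\[
\lim_{n\to\infty}\ \sup_F\ \frac1{n-\ell}\sum_{k=1}^{n-\ell}\Delta_k(\ell)=0 .
\]

\noindent{\bf Theorem 2.} {\it Fix $\beta>0$ and let $\ell=\ell_n\le n/2$ with $\ell_n/\sqrt n\to\infty$. There are convex confinements $F_n$ for which}
\[
\lim_{n\to\infty}\frac1{n-\ell}\sum_{k=1}^{n-\ell}\Delta^*_k(\ell)=1 .
\]

Theorem 1 places no restriction on the observable. At all but $o(n)$ positions, every limit law for a statistic of $o(\sqrt n)$ consecutive Sine$_\beta$ spacings carries over to the ensemble (\ref{model}). The statistic may be a single spacing, a smoothed sum, or the largest or smallest spacing in the block. To our knowledge the total variation statement for general $\beta$ is new even for smooth single-trace potentials.

The scale has a simple origin. In units of the mean spacing, the confining force typically changes by $K/n$ across $K$ levels. It couples to partial sums of these levels, which fluctuate by an amount of order $K$. The confinement therefore becomes noticeable when $K^2/n\sim1$.

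Convexity of the logarithmic interaction, combined with averaging over labels, was used for universality by Erd\H os, Schlein and Yau \cite{ESY}. Erbar, Huesmann and Lebl\'e \cite{EHL} and Assiotis \cite{Assiotis} combined it with optimal transport to identify fixed blocks of spacings. Johnston \cite{Johnston} derived bounds on spacings from log-concavity. We need two further steps. We show that a monotone force makes the spectrum flat over $\sqrt n$ levels at most positions, and we cut a transport map into pieces that match entire blocks exactly.

Section II derives an exact mean-field equation. Section III uses it to determine the density of levels in a typical window, and Section IV removes the confinement from that window. Section V compares two of the resulting gases. Theorems 1 and 2 are proved in Sections VI and VII. Section VIII treats models with a hard edge and unimodal ensembles, and Section IX concludes. One a priori estimate is proved in the Appendix.

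\section{Convex confinement and the mean-field equation}

The envelopes $\inf_y[F(y)+s|x-y|^2]$ are convex confinements that increase to $F$ as $s\to\infty$, and the corresponding laws converge in total variation. We may therefore assume that $F$ is finite and grows at most quadratically. Averages are denoted by $\av{\cdot}$ and standard deviations by ${\rm sd}$. Positive constants $c,C$ never depend on $F$ or $n$.

We use three standard properties of log-concave laws \cite{BGVV}. Marginals are log-concave (Pr\'ekopa). A real variable exceeds its mean with probability at least $1/e$ (Gr\"unbaum). If a seminorm of $x-x^0$, with $x^0$ fixed, is at most $t$ with probability at least $2/3$, it exceeds $st$ with probability at most $Ce^{-cs}$ (Borell). In particular, the $L^s$ norms of an affine function, $1\le s<\infty$, are comparable.

The Hessian of $-\ln P$ dominates the form $\beta\sum_{i<j}(v_j-v_i)^2/(x_j-x_i)^2$. The Brascamp--Lieb inequality \cite{BL} and the Cauchy--Schwarz inequality thus give, for any constants $\theta_{ij}$,
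\begin{equation}
{\rm Var}\sum_{i<j}\theta_{ij}(x_j-x_i)\le\beta^{-1}\sum_{i<j}\theta_{ij}^2\av{(x_j-x_i)^2}.
\label{BL}
\end{equation}

Put $m_i=\av{x_i}$, $\bar g_i=\av{g_i}$, $f_i=\av{\partial_iF}$ and $D_{ij}=(x_j-x_i)/(m_j-m_i)$. Convexity and symmetry imply $\partial_1F\le\dots\le\partial_nF$ on ordered configurations. Integration by parts gives an exact form of Dyson's mean-field equation,
\begin{equation}
f_i=\sum_{j\ne i}\frac{1+\omega_{ij}}{m_i-m_j},\qquad \omega_{ij}=\av{D_{ij}^{-1}}-1,\qquad f_1\le\dots\le f_n .
\label{MF}
\end{equation}
Throughout, $p=\min(2,1+\beta/2)$.

\medskip\noindent{\bf Lemma 1.} {\it Let $r=|i-j|\ge1$. The average of a convex function of $D_{ij}$ is at most its average for the gamma law with mean $1$ and shape $\beta r+1$. In particular, with $C=C(\beta)$,
\[
0\le\omega_{ij}\le\frac1{\beta r},\qquad \av{(D_{ij}-1)^4}\le\frac C{r^2},\qquad \av{D_{ij}^{-p}}\le C,
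\]
and $\langle D_{ij}^{-8}\rangle\le C$ when $\beta r\ge8$.}

\smallskip\noindent{\it Proof.} Let $i<j$. For $i<l<j$ the function $(x_l-x_i)(x_j-x_l)/(x_j-x_i)$ is concave, so $P(x)/(x_j-x_i)^{\beta r}$ is log-concave. By Pr\'ekopa's theorem, the density of $D_{ij}$ is a log-concave multiple of the gamma density. Since the means agree, this implies the convex ordering; see Ref.~\cite{Johnston}, Sec.~3.1, where the same principle is used with the exponential law. \qed

The next estimate uses the monotonicity in Eq.~(\ref{MF}). It is proved in the Appendix.

\medskip\noindent{\bf Lemma 2.} {\it With constants depending only on $\beta$, one has $\bar g_{k\pm1}\le C\bar g_k$ and}
\begin{equation}
|m_j-m_k|\ge c\,\bar g_k\min(|j-k|,\,k,\,n-k).
\label{span}
\end{equation}

Fix $\delta\in(0,1/12)$, let $n$ be large, and let $\B$ be the set of labels in $[\delta n,(1-\delta)n]$. Choose the unit of energy so that $\max_{n/4\le k\le3n/4}\bar g_k=1$. For an interval $I$ of labels, write $x_I=|I|^{-1}\sum_{i\in I}x_i$.

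\medskip\noindent{\bf Lemma 3.} {\it There are $\alpha>0$ and $C$, depending only on $\beta$ and $\delta$, such that
\begin{equation}
\max_{k\in\B}\,(\bar g_k+|f_k|)\le C,\qquad \sum_{k\in\B}\bar g_k^{-\alpha}\le Cn,\qquad\sum_{j=1}^n|f_j|\le Cn .
\label{apriori}
\end{equation}
For intervals $I\subset J\subset\B$, and for distinct $i,j\in\B$,}
\begin{equation}
{\rm sd}(x_I-x_J)\le C\Big(\max_J\bar g\Big)\ln\frac{2|J|}{|I|},\qquad \omega_{ij}\le C|i-j|^{-3/2}.
\label{sd}
\end{equation}

\noindent{\it Proof.} By Lemma 2, the maximum of $\bar g$ on any subinterval of $\B$ is at most $C$ times its average there. A weight that obeys such a reverse H\"older inequality satisfies the Muckenhoupt condition ${\rm avg}(\bar g)\,{\rm avg}(\bar g^{-\alpha})^{1/\alpha}\le C$, with constants determined by that in the inequality \cite{CF}. Apply this on $\B$. Our normalization bounds both factors from below, so both are bounded from above. This proves the statements about $\bar g$.

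Next, the sequence
\begin{equation}
\Theta_k=\sum_{j>k}f_j=\sum_{i\le k<j}\frac{1+\omega_{ij}}{m_j-m_i}
\label{Theta}
\end{equation}
is concave and vanishes at $0$ and $n$. Take $k\in[n/4,3n/4]$ with $\bar g_k=1$. Then $\Theta_k\le Cn$ by Eq.~(\ref{span}), and $\sum|f_j|=2\max\Theta\le8\Theta_k$. Monotonicity now bounds $f$ on $\B$.

If $|J|\le2|I|$, write $x_I-x_J$ as the average of $x_i-x_j$ over $I\times J$ and use Eq.~(\ref{BL}). A chain of nested intervals then gives the first bound in Eq.~(\ref{sd}) in general. With $J=[i,j]$ and $r=j-i$, it yields ${\rm sd}(D_{ij})\le Cr^{-1}\ln(2r)$. Since $\omega_{ij}=\av{(D_{ij}-1)^2/D_{ij}}$, the last bound follows from H\"older's inequality, Lemma 1 and the comparability of moments. \qed

\section{Density of levels and one-point Green's function}

Fix a small $\epsilon>0$ and take $\delta=\epsilon/12$. In this section and the next, constants may depend on $\beta$ and $\epsilon$. The integer $K$ satisfies $K_0\le K\le\sqrt n$, where $K_0$ is a large constant.

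\subsection{Typical positions in the spectrum}

Put $z_k=m_k+iK$. We call a label $k\in[3\delta n,(1-3\delta)n]$ {\it good} if
\begin{equation}
\bar g_k\ge\frac1A,\qquad \sum_j\frac{|f_j-f_k|}{(K+|j-k|)^3}\le\frac A{nK},\qquad\Big|\sum_j\frac{f_j-f_k}{(m_j-z_k)^2}\Big|\le\frac An .
\label{good}
\end{equation}

\noindent{\bf Lemma 4.} {\it For a suitable constant $A$, all but $\epsilon n$ labels are good.}

\smallskip\noindent{\it Proof.} Divide $\B$ into consecutive runs of $K$ labels, the last possibly shorter. Discard the labels outside $[3\delta n,(1-3\delta)n]$, those with $\bar g_k<1/A_0$, and those within $K/A_0$ of an end of their run. By Eq.~(\ref{apriori}), at most $2\epsilon n/3$ labels are lost if $A_0$ is large. For the remaining $k$, Eq.~(\ref{span}) gives $|m_j-z_k|\ge c(K+|j-k|)$ for all $j$. The terms $j\notin\B$ then contribute $O(n^{-2})$ and $O(n^{-1})$ to the two sums in Eq.~(\ref{good}).

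Expanding $f_j-f_k$ in increments, we have
\begin{equation}
\sum_{j,k\in\B}\frac{|f_j-f_k|}{(K+|j-k|)^3}\le\frac CK\Big(\max_\B f-\min_\B f\Big)\le\frac CK .
\label{incr}
\end{equation}
Markov's inequality takes care of the second condition.

The third condition needs cancellation. We use C.~P.~Calder\'on's endpoint estimate for the first commutator \cite{Calderon}: for smooth compactly supported $a'$ and $\sigma$,
\[
{\cal C}(t)={\cal P}\!\!\int\frac{a(y)-a(t)}{(y-t)^2}\,\sigma(y)\,dy\quad\hbox{satisfies}\quad\big|\{t:|{\cal C}(t)|>\lambda\}\big|\le C\Big(\frac{\|a'\|_1\|\sigma\|_1}\lambda\Big)^{1/2}.
\]
Let $f_j^*$ be the value of $f$ at the first label of the run containing $j$, so that $\sum_\B|f_j-f_j^*|\le CK$. Take for $\sigma$ a sum of very narrow bumps of unit mass at the points $m_j$, $j\in\B$. Take $a$ nondecreasing, equal to $f_j^*$ on the $j$th bump, and constant beyond the extreme bumps. Then $\|a'\|_1\|\sigma\|_1\le Cn$.

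Let $k$ be a remaining label and $t\in(m_k,m_{k+1})$. The bumps in the run of $k$ do not contribute to ${\cal C}(t)$, and the others satisfy $|m_j-t|\ge c(K+|j-k|)$. Hence the last sum in Eq.~(\ref{good}) differs from ${\cal C}(t)$ by at most
\[
\frac Cn+CK\sum_{j\in\B}\frac{|f_j^*-f_k^*|}{(K+|j-k|)^3}+C\sum_{j\in\B}\frac{|f_j-f_j^*|+|f_k-f_k^*|}{(K+|j-k|)^2}.
\]
The sum of these errors over $k$ is bounded, since Eq.~(\ref{incr}) also holds for $f^*$. Each interval $(m_k,m_{k+1})$ under consideration has length at least $1/A_0$. So at most $Cn/\sqrt A$ of them lie entirely in $\{|{\cal C}|>A/2n\}$. A large $A$ completes the proof. \qed

\subsection{Flatness of the spectrum}

Fix a good label $k$ and renumber the levels so that it becomes $0$. Put $W=\{-K,\dots,K\}$ and take $\av{x_W}$ as the origin of energy. For $v\in{\bf R}^W$ define
\[
\|v\|=\max_a\Big|\sum_{j=-K}^av_j\Big| .
\]
Let $V_*$ be the potential of a perfect lattice outside $W$, so that $V_*'(z)=\sum_{j>K}2z/(j^2-z^2)$.

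\medskip\noindent{\bf Lemma 5.} {\it There is a nonrandom $\gamma\in[c,C]$ such that, with energies measured in units of $\gamma$,
\begin{equation}
|m_j-j|\le C\ln K\ \hbox{ and }\ \bar g_j\ge c\ \hbox{ for }|j|\le K+1,\qquad \|(m_j-j)_{j\in W}\|\le CK,
\label{flat}
\end{equation}}
\begin{equation}
\Big|\sum_{j\notin W}\frac1{(m_j-t)^2}-V_*''(t)\Big|\le\frac C{K^2}\qquad(|t|\le K/2).
\label{field}
\end{equation}

\noindent{\it Proof.} Consider the shifted Green's function $G(z)=f_0+\sum_j(m_j-z)^{-1}$ of the mean levels. We work in a disc $|z-m_0|\le C_1K$, where $C_1\ge2$ is so large that the concentric disc of half the radius contains all $m_j$ with $|j|\le2K$. Write $\eta=|{\rm Im}\,z|$. Multiplying Eq.~(\ref{MF}) by $(m_i-z)^{-1}$ and symmetrizing gives
\[
G(z)^2=Q(z)+\sum_i\frac1{(m_i-z)^2}-\sum_{i\ne j}\frac{\omega_{ij}}{(m_i-z)(m_j-z)},\qquad Q(z)=f_0^2-2\sum_j\frac{f_j-f_0}{m_j-z}.
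\]
By Lemmas 1 and 3, $\sum_j\omega_{ij}\le C$ for $|i|\le\delta n$. For the other $i$ this sum is at most $C\ln n$, while $|m_i-z|\ge cn$. Therefore $|G^2-Q|\le C(1+|{\rm Im}\,G|)/\eta$.

In $Q$ we insert
\[
\frac1{m-z}=\frac1{m-z_0}+\frac{z-z_0}{(m-z_0)^2}+\frac{(z-z_0)^2}{(m-z_0)^2(m-z)},\qquad |m-z|\ge\frac{c\eta}K|m-z_0| .
\]
Equation (\ref{good}) gives $Q(z)=Q(z_0)+O(K^2/n\eta)$. Taking $z=\bar z_0$ shows that ${\rm Im}\,Q(z_0)=O(1/K)$. Thus, for a real constant $Q_0$ and ${\rm Im}\,z>0$,
\[
G(z)^2=Q_0+O\big((1+{\rm Im}\,G)/\eta\big).
\]
At $z_0$ we have $c\le{\rm Im}\,G\le C$, by Eqs.~(\ref{span}) and (\ref{apriori}). The imaginary part of the last equation gives ${\rm Re}\,G(z_0)=O(1/K)$. Its real part then gives $Q_0=-\pi^2/\gamma^2$ with $c\le\gamma\le C$. We rescale to $\gamma=1$. Since $|G+i\pi|\ge\pi+{\rm Im}\,G$,
\begin{equation}
|G(z)-i\pi|\le C/\eta
\label{local}
\end{equation}
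throughout the upper half-disc. At $\eta=1$ this shows that a unit interval in the relevant range contains a bounded number of the $m_j$. Neighbouring mean spacings are comparable, so $\bar g_j\ge c$.

Let $\Lambda$ be the primitive of $G-i\pi$ that vanishes at $z_0$. Then $|\Lambda|\le C\ln(CK/\eta)$. For $m_j<t<m_{j+1}$ we have ${\rm Im}\,\Lambda(t+i0)=\pi(j+\frac12+t_0-t)$, with a constant $t_0$. Term-by-term integration gives
\[
{\rm Im}\,\Lambda(t+i)-{\rm Im}\,\Lambda(t+i0)=\int_0^1{\rm Re}\,G(t+i\eta)\,d\eta={\rm Re}\,G(t+i)+O\big({\rm Im}\,G(t+i)\big)=O(1).
\]
Hence $u_j=m_j-j-t_0$ is $O(\ln K)$. By Cauchy's theorem, with the contour moved to a height of order $K$, the integral of ${\rm Im}\,\Lambda(t+i0)$ over any subinterval of the window is $O(K)$. Over $(m_j,m_{j+1})$ this integral equals $\frac\pi2(u_j^2-u_{j+1}^2-u_j-u_{j+1})$. Summing, we find $\|u\|\le CK$. Since $\sum_Wm_j=0$, it follows that $t_0=O(1)$, and Eq.~(\ref{flat}) is proved.

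Finally, the function
\[
E(z)=f_0+\sum_{j\notin W}\frac1{m_j-z}-V_*'(z)=G(z)+\pi\cot\pi z-\sum_{j\in W}\Big(\frac1{m_j-z}-\frac1{j-z}\Big)
\]
is analytic for $|z|\le r=3K/4$. Expand the last sum to first order in $m_j-j$. The linear term is $O(K^2/\eta^3)$ after summation by parts, and the remainder is $O(K\ln^2K/\eta^3)$. With Eq.~(\ref{local}) this gives $|E|\le CK^2/\eta^3$. On the circle $|z|=r$ one has $|z^2-r^2|=2r\eta$. The maximum principle for $(z^2-r^2)^3E(z)$ therefore gives $|E|\le C/K$ for $|z|\le2K/3$. Cauchy's estimate for $E'$ is Eq.~(\ref{field}). \qed

\section{Elimination of the confinement from a spectral window}

Let ${\cal H}=\{X\in{\bf R}^W:\sum X_j=0\}$. Take a finite set $\xi$ of external charges, whose nearest points on the two sides of the origin are $\xi_-<0<\xi_+$. By a {\it gas} we mean the probability law $\nu$ on $\{X\in{\cal H}:\xi_-<X_{-K}<\dots<X_K<\xi_+\}$ with density proportional to $e^{-\beta H}$, where
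\[
H(X)=\sum_jV(X_j)-\sum_{i<j}\ln(X_j-X_i),\qquad V(t)=-\sum_{y\in\xi}\ln|t-y| .
\]
We call the gas {\it $B$-regular} if $|\xi_\pm|\le BK$ and
\begin{equation}
\nu\Big(\max_j|X_j-j|\le B\ln^2K,\ \ \|(X_j-j)_j\|\le BK\Big)\ge\frac23,
\label{R1}
\end{equation}
\begin{equation}
\sum_{j=-K}^{K-1}\av{(X_{j+1}-X_j)^{-p}}_\nu\le BK,\qquad\int_{-K/2}^{K/2}|V''-V_*''|\,dt\le\frac BK .
\label{R2}
\end{equation}

\noindent{\bf Lemma 6.} {\it There are constants $B$ and $\tau>0$ with the following property. If $K_0\le K\le\tau\sqrt n$ and the central label is good, the law of $((x_j-x_W)/\gamma)_{j\in W}$ is within $\epsilon$, in total variation, of a mixture of $B$-regular gases.}

\smallskip\noindent{\it Proof.} Take $\gamma=1$ and put $X_j=x_j-x_W$ for all $j$. Condition on $x_W$ and on the levels outside $W$. The conditional law of $X=(X_j)_{j\in W}$ is $\mu=h\nu$, where $\nu$ is the gas with $\xi=\{X_j:j\notin W\}$ and $h$ is proportional to $e^{-\beta F}$.

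We first estimate the quantities in Eqs.~(\ref{R1}) and (\ref{R2}) under the original ensemble. Equations (\ref{sd}) and (\ref{flat}), Borell's lemma and Lemma 1 give
\begin{equation}
\av{\max_{|j|\le K+1}|X_j-j|}\le C\ln^2K,\qquad\sum_{j\in W}\av{g_j^{-p}}\le CK,\qquad\av{\|(X_j-j)_j\|}\le CK .
\label{moments}
\end{equation}
For the last bound, split an initial segment of $W$ into dyadic intervals, at most one of each length $l$. The centred sum of the $X_j$ over such an interval has standard deviation at most $Cl\ln(6K/l)$. The maximum over the $O(K/l)$ intervals of that length has $L^2$ norm at most $C\sqrt{Kl}\,\ln(6K/l)$. These bounds sum to $O(K)$.

With probability $1-o(1)$ as $K\to\infty$, we have $3K/4\le|\xi_\pm|\le2K$. On this event, for $|t|\le K/2$, expand $V''(t)=\sum_{j\notin W}(X_j-t)^{-2}$ around $X_j=m_j$. Recall that $|m_j|\ge c|j|$ for $j\notin W$. By Eq.~(\ref{BL}), the linear term has variance at most $CK^{-1}\sum_{j\notin W}m_j^{-4}\le CK^{-4}$. The remainder is at most $C\sum_{j\notin W}(X_j-m_j)^2(m_j^{-4}+X_j^{-4})$. Now $X_j$ is the average of $x_j-x_i$ over $i\in W$, and $|X_j|\ge|x_j-x_0|/2$. So Lemma 1 gives $\av{(X_j-m_j)^4}\le Cm_j^4/j^2$ and $\langle X_j^{-8}\rangle\le Cm_j^{-8}$. The remainder therefore has mean $O(K^{-2})$. By Eq.~(\ref{field}), the integral in Eq.~(\ref{R2}) has mean $O(1/K)$ on the event in question.

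We now show that $h$ is almost constant. For $v\in{\cal H}$, summation by parts and the ordering of the forces give
\[
|v\cdot\nabla F|\le\|v\|\,(\partial_KF-\partial_{-K}F).
\]
The last factor has mean $f_K-f_{-K}\le CK/n$, by the second condition in Eq.~(\ref{good}) and monotonicity.

Let $\Omega_t=\{X\in{\cal H}:\|(X_j-j)_j\|\le tBK\}$ and $\epsilon_1=\epsilon/100$. Choose $B$ large and then $\tau$ small. By Markov's inequality, outside an event of probability $\epsilon/2$, the bounds in Eq.~(\ref{moments}) hold for the conditional averages with a larger constant, the conditions on $\xi_\pm$ and $V''$ hold, and
\[
\mu(\Omega_1)\ge1-\epsilon_1,\qquad 6BK\int\|\nabla h\|_*\,d\nu\le CB\tau^2\le\epsilon_1 .
\]
Here $\|\cdot\|_*$ is the dual norm on ${\cal H}$.

We use the isoperimetric inequality of Lov\'asz and Simonovits \cite{LS} in its functional form. For a log-concave measure $\nu$, and a convex set of diameter $D$ in any norm, it states that $\min_{h_0}\int|h-h_0|\,d\nu\le D\int\|\nabla h\|_*\,d\nu$, with both integrals over that set. Hence $\int_{\Omega_3}|h-h_0|\,d\nu\le\epsilon_1$ for some constant $h_0$.

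It remains to exclude that $\nu$ has much mass outside $\Omega_3$. Put $q_t=\nu(\Omega_t\setminus\Omega_1)/\nu(\Omega_1)$. The preceding bounds give $q_3\le3\epsilon_1$. The midpoint of a point of $\Omega_1$ and a point of $\Omega_t\setminus\Omega_3$ lies in $\Omega_t\setminus\Omega_1$. Log-concavity of $\nu$ thus gives $q_t^2\ge q_t-q_3$ for $t\ge3$. By continuity, $q_t\le6\epsilon_1$ for all $t$. It follows that $\dtv(\mu,\nu)\le\int|h-h_0|\,d\nu\le9\epsilon_1$.

Condition (\ref{R1}) now passes from $\mu$ to $\nu$. For each spacing $g$, Gr\"unbaum's bound for $\mu$ gives $\av g_\nu\ge c\av g_\mu$. The proof of Lemma 1 applies to $\nu$, so $\av{g^{-p}}_\nu\le C\av g_\nu^{-p}\le C\av{g^{-p}}_\mu$. Thus $\nu$ is $B$-regular. \qed

\section{Transport between two regular gases}

\noindent{\bf Proposition 7.} {\it Fix $B$ and $0<\vartheta\le1/20$, and let $\ell=\lfloor\vartheta K\rfloor$. Let $\nu_0,\nu_1$ be $B$-regular gases, and let $\nu_a^k$ be the law under $\nu_a$ of the $\ell$ spacings between $X_k$ and $X_{k+\ell}$. The average of $\dtv(\nu_0^k,\nu_1^k)$ over $|k|\le K/10$ is at most $C\sqrt\vartheta+o(1)$ as $K\to\infty$. Here $C=C(\beta,B)$, and the error term is uniform in the two gases.}

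\medskip
The proof occupies this section, in which constants depend only on $\beta$ and $B$. Let $X$ have law $\nu_0$, let $T$ be the Brenier map from $\nu_0$ to $\nu_1$ in ${\cal H}$, and put $Y=T(X)$ and $d=Y-X$. The maps $T$ and $T^{-1}$ are gradients of convex functions. Almost surely they have positive definite derivatives $J$ at $X$ and $J^{-1}$ at $Y$, in the sense of Alexandrov \cite{McCann}.

The distributional Hessian of a convex function dominates its Alexandrov Hessian. Our densities are continuous, vanish on the boundary of their supports and have integrable gradients, and $d$ is bounded. For a symmetric operator $M\ge0$ on ${\cal H}$, integration by parts therefore gives
\begin{equation}
\beta\av{\nabla H_0(X)\cdot Md}\ge\av{\tr M(J-1)},\qquad-\beta\av{\nabla H_1(Y)\cdot Md}\ge\av{\tr M(J^{-1}-1)}.
\label{IBP}
\end{equation}
For $M=1$ such relations are familiar from transport proofs of functional inequalities \cite{CE}. Define the linear functional $\Gamma(M)=\av{\beta\nabla H_0(X)\cdot Md-\tr M\ln J}$. Since $s-1\ge\ln s$,
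\begin{equation}
0\le\Gamma(M)\le-\beta\av{[\nabla H_1(Y)-\nabla H_0(X)]\cdot Md}\qquad(M\ge0).
\label{Gamma}
\end{equation}
For weights $0\le w_i\le1$, let $M_w$ be the operator with quadratic form $\min_s\sum_iw_i(d_i-s)^2$. Then $0\le M_w\le1$ and
\[
(M_wd)_i=w_ie_i,\qquad e_i=d_i-\bar d,\qquad\bar d=\sum w_id_i\Big/\sum w_i .
\]
All our weights vanish for $|i|>K/3$.

Put $L=\ln^4K$, and let $\Rig$ be the event that $|X_i-i|\le L$ and $|Y_i-i|\le L$ for all $i$. We write $\av{\cdot}_\Rig$ for $\av{\cdot\,1_\Rig}$. By Eq.~(\ref{R1}) and Borell's lemma, the complement of $\Rig$ has probability at most $Ce^{-c\ln^2K}$, and $\Sigma=1+\|d\|/K$ satisfies $\av{\Sigma^2}\le C$.

The function $V_a''$ is convex, so Eq.~(\ref{R2}) gives $V_a''\le C/K$ on $|t|\le2K/5$. Everywhere on $(\xi_-,\xi_+)$ we have $|V_a'(t)-V_a'(0)|\le CK^2V_a''(0)/\min_\pm|t-\xi_\pm|$. Constants drop out because $M_wd\in{\cal H}$. Hence $\nabla H_0(X)\cdot M_wd$ and $\nabla H_1(Y)\cdot M_wd$ are bounded in $L^p$ by a power of $K$, and the complement of $\Rig$ contributes $o(1)$ to their averages.

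For $i<j$ we write $X_{ij}=X_j-X_i$, and similarly $Y_{ij}$ and $d_{ij}$. Put
\[
b_{ij}=\frac1{X_{ij}Y_{ij}},\qquad Z_{ij}=\max\Big(\frac1{X_{ij}},\frac1{Y_{ij}}\Big),\qquad\hbox{so that}\quad b_{ij}\le Z_{ij}^2,\quad b_{ij}|d_{ij}|\le Z_{ij}.
\]
A pair is {\it near} if $j-i\le r_0=K^{(p-1)/2}$, and {\it far} otherwise. By Jensen's inequality and Eq.~(\ref{R2}),
\begin{equation}
\sum_{\rm near}\av{\big[(j-i)Z_{ij}\,L/\ell\big]^p}\le Cr_0K(L/\ell)^p=o(1).
\label{near}
\end{equation}
We shall use this together with $\min(s,s^2)\le s^p$ for $s\ge0$.

\subsection{Energy of the displacement}

Fix a smooth $0\le\phi\le1$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac13,\frac13]$. Put $\phi_i=\phi(i/K)$. We claim that
\begin{equation}
\Gamma(M_{\phi^2})+\av{\cal E}_\Rig\le C,\qquad{\cal E}=\sum_{-K/4\le i<j\le K/4}b_{ij}d_{ij}^2 .
\label{energy}
\end{equation}
This is an estimate of Caccioppoli type. For $w=\phi^2$, the quantity averaged in Eq.~(\ref{Gamma}) is
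\[
\sum_i\phi_i^2e_i\,[V_1'(Y_i)-V_0'(X_i)]+\sum_{i<j}t_{ij},
\]
\begin{equation}
t_{ij}=b_{ij}d_{ij}(\phi_j^2e_j-\phi_i^2e_i)=b_{ij}(\phi_je_j-\phi_ie_i)^2-b_{ij}(\phi_j-\phi_i)^2e_ie_j .
\label{tij}
\end{equation}
We bound it from below on $\Rig$, where $|e_i|\le4L$. Summation by parts gives $|\bar d|\le C\Sigma$ and $\|e\|\le CK\Sigma$.

Consider first the external forces. The difference $V_1'(Y_i)-V_1'(X_i+\bar d)$ has the sign of $e_i$. By Eq.~(\ref{R2}), $V_1'(X_i+\bar d)-V_0'(X_i)$ is a constant plus $O(\Sigma/K)$. The external forces thus contribute at least
\begin{equation}
-C\,\Sigma\,\Big(K^{-1}\sum_i\phi_i^2e_i^2\Big)^{1/2}.
\label{ext}
\end{equation}

The pairs inside $[-K/4,K/4]$ contribute exactly ${\cal E}$. For any other near pair put $\kappa=4L|\phi_j-\phi_i|$. The second form in Eq.~(\ref{tij}) gives $t_{ij}\ge-(Z_{ij}\kappa)^2$. The identity $t_{ij}=\phi_i^2b_{ij}d_{ij}^2+(\phi_j^2-\phi_i^2)e_jb_{ij}d_{ij}$ gives $t_{ij}\ge-2Z_{ij}\kappa$. By Eq.~(\ref{near}), these pairs contribute at least $-o(1)$ on average.

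For far pairs, $b_{ij}=(j-i)^{-2}[1+O(L/r_0)]$. With the smooth kernel $\Psi(s,t)=[\phi(s)-\phi(t)]^2/(s-t)^2$, we obtain
\[
\sum_{\rm far}b_{ij}(\phi_j-\phi_i)^2e_ie_j=\frac1{2K^2}\sum_{i,j\in W}\Psi\Big(\frac iK,\frac jK\Big)e_ie_j+O\Big(\frac{L^3}{r_0}+\frac{L^2r_0}K\Big).
\]
Summation by parts in both indices bounds this by $C\Sigma^2$. The squares in Eq.~(\ref{tij}) are nonnegative. Those with $|i|\le K/3$ and $j\ge K/2$ add up to at least $cK^{-1}\sum\phi_i^2e_i^2$, which absorbs the term (\ref{ext}) at a further cost $C\Sigma^2$. Averaging proves Eq.~(\ref{energy}).

\subsection{Transport of a single block}

Fix $|k|\le K/10$. Let $w=w^k$ equal $1$ on $[k,k+\ell]$ and decrease linearly to zero at the ends of $I_k=[k-\ell,k+2\ell]$. Write $M=M_w$, let $e$ be the corresponding centred displacement, and put
\[
S=X+Md,\qquad{\cal E}_k=\sum_{i<j;\ i,j\in I_k}b_{ij}d_{ij}^2 .
\]
On the block, $S$ is a translate of $Y$. Therefore $\dtv(\nu_0^k,\nu_1^k)\le\dtv({\rm Law}\,S,\nu_0)$.

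The map $X\mapsto S$ is injective on a set of full measure. Indeed, if $(1-M)(X-X')+M(Y-Y')=0$, diagonalizing $M$ gives $(X-X')\cdot(Y-Y')\le0$. For the gradient of a convex function this forces $Y=Y'$, and then $X=X'$. Its Jacobian satisfies
\begin{equation}
\ln\det(1-M+MJ)=\tr\ln(1-M+M^{1/2}JM^{1/2})\ge\tr M\ln J,
\label{jac}
\end{equation}
by Jensen's trace inequality for the logarithm.

The levels of $S$ need not be ordered, so we soften the interaction slightly. Put $\sigma=4L/\ell$. Let $U_a(t)$ equal $-\ln t$ for $t\ge a$, continued by its tangent line for $t<a$. Define $\widetilde H$ by replacing each $-\ln X_{ij}$ in $H_0$ with $U_{(j-i)\sigma}(X_{ij})$. Let $\widetilde\nu$ have density $e^{-\beta\widetilde H}$, divided by the partition function of $\nu_0$, on the set where all levels lie in $(\xi_-,\xi_+)$ and all spacings are at least $-\sigma$.

The function $\theta(s)=\widetilde\nu(\hbox{all spacings}\ge s)$ is log-concave. The measures $\widetilde\nu$ and $\nu_0$ agree where all spacings are at least $\sigma$, and $1\ge\theta(\sigma)\ge\theta(2\sigma)\ge1-BK(2\sigma)^p=1-o(1)$. Hence the total mass of $\widetilde\nu$ is $\theta(-\sigma)\le\theta(\sigma)^3/\theta(2\sigma)^2\le1+o(1)$. It follows that $\widetilde\nu-\nu_0$ has total variation $o(1)$.

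We next prove
\begin{equation}
\av{\widetilde H(S)-H_0(X)-\nabla H_0(X)\cdot Md}_\Rig\le C\av{{\cal E}_k}_\Rig+o(1).
\label{Bregman}
\end{equation}
Only pairs that meet $I_k$ contribute. Write such a pair as $\{i,j\}=\{i',j'\}$ with $j'\in I_k$. Then $S_j-S_i=s+\kappa$, where
\[
s=(1-w_{i'})X_{ij}+w_{i'}Y_{ij},\qquad\kappa=(w_j-w_i)e_{j'} .
\]
On $\Rig$ we have $|\kappa|\le a=(j-i)\sigma$, so $S$ lies in the support of $\widetilde\nu$. The contribution of the pair is
\[
\Big[\frac s{X_{ij}}-1-\ln\frac s{X_{ij}}\Big]+\kappa\Big[\frac1{X_{ij}}-\frac1s\Big]+\Big[U_a(s+\kappa)+\ln s+\frac\kappa s\Big].
\]
Put $\zeta=\min(Z_{ij}|\kappa|,Z_{ij}^2\kappa^2)$. The first two terms vanish unless both labels lie in $I_k$. The first is at most $b_{ij}d_{ij}^2$, because $s$ lies between $X_{ij}$ and $Y_{ij}$ and $t-1-\ln t\le t+t^{-1}-2$. The second is at most $|\kappa|b_{ij}|d_{ij}|\le b_{ij}d_{ij}^2+\zeta$. The third is at most $(\kappa/s)^2$ if $|\kappa|\le s/2$. Otherwise $s<2a$ and $U_a(s+\kappa)\le2-\ln a$, so it is at most $3+|\kappa|/s$. In both cases it is at most $C\zeta$.

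The sum of $\zeta$ over near pairs has mean $o(1)$, by Eq.~(\ref{near}). For far pairs $Z_{ij}\le2/(j-i)$, and $\sum_{i\ne j}(w_j-w_i)^2/(j-i)^2\le C/\ell$ for each $j$. The sum of $\zeta$ over far pairs is therefore at most
\[
\frac C\ell\sum_{j\in I_k}e_j^2\le\frac C{\ell^2}\sum_{i,j\in I_k}(d_j-d_i)^2\le C{\cal E}_k .
\]
The external potential contributes at most $CK^{-1}\sum_{j\in I_k}e_j^2\le C{\cal E}_k$. This proves Eq.~(\ref{Bregman}).

On $\Rig$ define
\[
R=e^{-\beta[\widetilde H(S)-H_0(X)]}\det(1-M+MJ).
\]
Injectivity and the area formula give $\av{R\,1_{S\in{\cal A}}}_\Rig\le\widetilde\nu({\cal A})$ for every Borel set ${\cal A}$. In particular $\av R_\Rig\le1+o(1)$.

Also, $\tr M\ln J\le2(\tr M\,\tr MJ)^{1/2}$, and $\av{\tr MJ}$ is at most a power of $K$ by Eq.~(\ref{IBP}). So restricting the average that defines $\Gamma(M)$ to $\Rig$ increases it by at most $o(1)$. Equations (\ref{jac}) and (\ref{Bregman}) now give
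\[
\tfrac12\av{(1-R)_+^2}_\Rig\le\av{R-1-\ln R}_\Rig\le\Gamma(M)+C\av{{\cal E}_k}_\Rig+o(1).
\]
The probability that $S\in{\cal A}$ is at most $\widetilde\nu({\cal A})+\av{(1-R)_+}_\Rig+o(1)$. We conclude that
\[
\dtv(\nu_0^k,\nu_1^k)^2\le C\big[\Gamma(M_{w^k})+\av{{\cal E}_k}_\Rig\big]+o(1).
\]

All the intervals $I_k$ lie in $[-K/4,K/4]$, and each label belongs to at most $4\ell$ of them. Hence $\sum_k{\cal E}_k\le4\ell\,{\cal E}$ and $\sum_kM_{w^k}\le4\ell M_{\phi^2}$. The functional $\Gamma$ is linear and nonnegative on nonnegative operators. By Eq.~(\ref{energy}), the average of $\dtv(\nu_0^k,\nu_1^k)^2$ is at most $C\ell/K+o(1)$. This proves Proposition 7. \qed

\section{Universal eigenvalue correlations}

As a reference we take the circular $\beta$-ensemble of $N$ points on a circle of length $N$, with one point fixed at the origin. The other $N-1$ points have the law (\ref{model}) with
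\[
F=-\sum_i\ln\sin\frac{\pi x_i}N-\sum_{i<j}\ln\frac{\sin[\pi(x_j-x_i)/N]}{x_j-x_i}
\]
on $(0,N)^{N-1}$. This is a convex confinement, because $-\ln(\sin u/u)$ is even and convex on $(-\pi,\pi)$. By cyclic symmetry all blocks of $\ell$ spacings have the same law, and this law converges weakly to $\Pi_\ell$ as $N\to\infty$ \cite{Palm} (see also Ref.~\cite{Assiotis}, Sec.~5).

\smallskip\noindent{\it Proof of Theorem 1.} Fix $\epsilon$, take $B$ and $\tau$ from Lemma 6, and then fix a small $\vartheta$. Put $K=\lfloor\tau\sqrt n\rfloor$. For large $n$ we have $\ell_n\le\lfloor\vartheta K\rfloor$.

Let $k_0$ be a good label of the given ensemble. By Lemma 4, the reference ensemble has a good label, with the same $K$, for every $N>n$. Apply Lemma 6 to both windows and Proposition 7 to each pair of gases in the two mixtures. Then let $N\to\infty$. Total variation is convex and is lower semicontinuous under weak convergence. Hence the average of $\Delta_k(\ell_n)$ over $|k-k_0|\le K/10$ is at most $2\epsilon+C(\beta,B)\sqrt\vartheta+o(1)$, uniformly in $F$ and $k_0$.

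Averaging over $k_0$ adds at most $\epsilon+o(1)$, by Lemma 4. We let $n\to\infty$, then $\vartheta\to0$, and finally $\epsilon\to0$. \qed

The same argument gives a property of Sine$_\beta$ that is needed below. The dilate of a $B$-regular gas by a factor $\lambda\in[1,1+1/K]$ is $B'$-regular, with $B'$ depending only on $B$. Comparing the reference window with its dilate, for $K=\lceil q/\vartheta\rceil$, we obtain
\[
\dtv(\Pi_q,\lambda\Pi_q)\to0\qquad\hbox{if }q\to\infty\hbox{ and }0\le\lambda-1=o(1/q),
\]
where $\lambda\Pi_q$ is the dilated law. Consequently, if $q\to\infty$ and $0<\kappa=o(1/q)$,
\begin{equation}
\sup_\Phi\ \Pi_q(|\Phi-1|\le\kappa)\to0,
\label{anti}
\end{equation}
where the supremum runs over all linear forms in the spacings. Indeed, the dilates of this event by the powers of $1+3\kappa$ are disjoint, and any fixed number of them have the same probability up to $o(1)$.

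\section{Breakdown of universality beyond $\sqrt n$ levels}

\noindent{\it Proof of Theorem 2.} We build a confinement that freezes one smoothed statistic in each block. Put $q=\lfloor\min(\ell/2,n^{2/3})\rfloor$ and $\chi=q^2/n$, so that $\chi\to\infty$. For $0\le b<N=\lfloor n/q\rfloor$ define
\[
\Phi_b=\sum_{bq<j<(b+1)q}\sin^2(\pi j/q)\,g_j .
\]
Let $\sigma_k(x)$ be the sum of the $n-k$ largest of the numbers $x_i-n^{-1}\sum_jx_j$. These functions are symmetric, convex and nonnegative. They satisfy $\sigma_0=\sigma_n=0$ and $g_k=2\sigma_k-\sigma_{k-1}-\sigma_{k+1}$. Summation by parts gives $\Phi_b=\sum_kc_{bk}\sigma_k$, with $\sum_b|c_{bk}|\le40/q^2$ for each $k$. Set
\begin{equation}
F=\Big(\sum_ix_i\Big)^2+\sum_{k=1}^{n-1}\sigma_k+\frac{q^2}{40}\sum_b|\Phi_b-a_b| .
\label{counter}
\end{equation}
The last two terms together form a convex function of the $\sigma_k$ whose partial derivatives lie in $[0,2]$. So $F$ is a convex confinement for any constants $a_b$.

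Without the last term of Eq.~(\ref{counter}), the vector $(\Phi_b)$ has a log-concave density. Choose $(a_b)$ to be its mode. With that term included, the variable $r=\sum_b|\Phi_b-a_b|$ has density $r^{N-1}e^{-\beta q^2r/40}$ times a nonincreasing function. Therefore
\begin{equation}
\frac1N\sum_b\av{|\Phi_b-a_b|}\le\frac{40}{\beta q^2}.
\label{frozen}
\end{equation}

For this confinement $0\le f_{k+1}-f_k\le2$ and $\sum f_k=0$, so $\Theta_k\le2n^2$. Equation (\ref{Theta}) at $k=\lfloor n/2\rfloor$ shows that the largest mean spacing in the middle half of the spectrum is at least $c/n$. By Lemma 3, with $\delta$ arbitrary, all but $o(n)$ of the $\bar g_j$ exceed $4\chi^{-1/4}/n$. Together with Eq.~(\ref{frozen}), this shows that all but $o(N)$ indices $b$ satisfy
\[
\av{\Phi_b}\ge\chi^{-1/4}q/n=\chi^{3/4}/q,\qquad\av{|\Phi_b-a_b|}\le\chi^{1/4}/q^2 .
\]
For these $b$ we have $\av{|\Phi_b/a_b-1|}\le2\chi^{-1/2}/q$. The event $|\Phi_b/a_b-1|\le\chi^{-1/4}/q$ thus has probability $1-o(1)$.

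Whatever units $\gamma_j$ are chosen, $\Phi_b/a_b$ is a linear form in at most $q$ consecutive rescaled spacings. By Eq.~(\ref{anti}), the same event has probability $o(1)$ for Sine$_\beta$, uniformly in the units. The block of $\ell$ spacings that starts at $k$ contains those entering $\Phi_b$ for $b=\lceil k/q\rceil$. Hence $\Delta_k^*(\ell)=1-o(1)$ for all but $o(n)$ labels. \qed

\section{Matrix models with a hard edge and unimodal ensembles}

In chiral models the levels are positive, with density proportional to
\[e^{-\beta F(x)}\prod_{i<j}(x_j^2-x_i^2)^\beta\prod_ix_i^a .
\]
Let $a\ge0$, and let $F$ be a convex confinement that is finite on an open subset of the positive orthant. Then
\[
F-\sum_{i<j}\ln(x_i+x_j)-\frac a\beta\sum_i\ln x_i
\]
is again a convex confinement on that orthant. Theorem 1 therefore holds for these levels, uniformly in $F$ and $a$.

This covers the singular values of real, complex or quaternion $n\times n'$ matrices, $n'\ge n$, with any log-concave density invariant under left and right rotations. For them $a=\beta(n'-n+1)-1\ge0$. The hard-edge models of Ref.~\cite{FKY} with convex $V$, which include all their Freud potentials, are the case $\beta=2$, $a=0$ in the variables $\sqrt{x_i}$.

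Suppose next that $e^{-\beta F}$ in Eq.~(\ref{model}) is replaced by a symmetric weight whose level sets $\{\hbox{weight}>t\}$, $t>0$, are bounded and convex. Such a unimodal ensemble is a mixture of ensembles with hard convex confinement. The unit of energy may now be random, but it cancels from the ratios $g_{k+j}/(x_{k+\ell}-x_k)$, $0\le j<\ell$. Since Theorem 1 is uniform in $F$, for $\ell=o(\sqrt n)$ the joint law of these ratios approaches its Sine$_\beta$ counterpart in total variation at all but $o(n)$ positions.

\section{Conclusion}

We have determined the distance over which convex confinement guarantees universal level statistics. For every $\beta>0$, a typical block of $o(\sqrt n)$ consecutive spacings is asymptotically indistinguishable from Sine$_\beta$, up to its unit of energy. On any longer scale a convex confinement can suppress the fluctuations of a smoothed statistic, and no rescaling of the individual spacings restores them.

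The results concern all but a vanishing fraction of the labels. They say nothing about a prescribed label or about the spectral edges, and we have not sought a rate of convergence. The crossover regime $\ell\sim\sqrt n$ is left open.

\appendix*
\section{Upper bound on the mean spacing}

We prove Lemma 2. By Eq.~(\ref{MF}),
\[
0\le f_{k+1}-f_k=\av{\frac2{g_k}+\sum_{j\ne k,k+1}\Big(\frac1{x_{k+1}-x_j}-\frac1{x_k-x_j}\Big)}.
\]
Every term of the sum is negative. Keeping only $j=k+2$, or only $j=k-1$, gives $\av{1/g_{k\pm1}}\le3\av{1/g_k}$. By Lemma 1, neighbouring mean spacings are comparable.

Rescale so that $\bar g_k=1$, and put $y_i=m_i-(m_k+m_{k+1})/2$. Then $|y_i|\ge1/2$. Define
\[
r_*=\min(|y_1|,y_n),\qquad\rho=\max_{1/2\le s\le r_*}\sum_i\frac s{y_i^2+s^2}\ge2,
\]
and let $s$ attain the maximum. We shall show that $\rho\le C$.

On each side of the origin, consecutive $|y_i|$ have bounded ratio. So there are $y_a<0<y_b$ whose moduli lie in $[s,Cs]$. For $z$ on the open upper semicircle with diameter $[y_a,y_b]$, put $r=|z|\in[s,Cs]$ and
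\[
\psi(y)=\frac{r^2}{y\,|y-z|^2}.
\]
The sum $\sum_i\psi(y_i)$ runs from $-\infty$ to $+\infty$ along the semicircle. Fix $z$ where it vanishes. Since $\psi(y_i)$ has the sign of $y_i$ and $f$ is nondecreasing,
\begin{equation}
0\le2\sum_if_i\psi(y_i)=\sum_{i\ne j}(1+\omega_{ij})\,\psi[y_i,y_j].
\label{virial}
\end{equation}
Here $\psi[y,y']$ is the divided difference, equal to the derivative on the diagonal. Because $1/\psi$ is a cubic polynomial, direct calculation gives
\[
\psi[y,y']=\psi(y)\psi(y')-\frac{\psi(y)}{y'}-\frac{\psi(y')}y-\frac{r^2}{|y-z|^2|y'-z|^2}.
\]
Its sum over all $i$ and $j$ is $-\rho_z^2$, where $\rho_z=\sum_ir/|y_i-z|^2\ge c\rho$. Equation (\ref{virial}) and Lemma 1 thus imply
\[
\rho_z^2\le C\sum_{i,j}\frac{|\psi[y_i,y_j]|}{1+|i-j|}.
\]

Put $u(y)=|y|^{-1}+|y-z|^{-1}$ and $v(y)=r/|y-z|$. We have
\[
\psi[y,y']=-\frac{\psi(y)}{y'}+\frac{v(y)+v(y')}{y'}\,v[y,y'],\qquad|v[y,y']|\le\frac{v(y)v(y')}r .
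\]
Using this with $|y|\le|y'|$ gives $|\psi[y,y']|\le|\psi(y)|u(y')+|\psi(y')|u(y)$. The sequence $(1+|i|)^{-1}$ is summable to the power $6/5$. Young's convolution inequality therefore gives $\rho_z^2\le C\|\psi\|_{3/2}\|u\|_2$, where the norms are those of the sequences evaluated at the $y_i$.

Now $\|u\|_2^2\le C\rho+2\rho_z/r\le C\rho_z$. For $1/2\le t\le r_*$, at most $2\rho t$ of the $y_i$ have modulus at most $t$. The terms with $|y_i|\le s/2$, for which $|\psi(y_i)|\le4/|y_i|$, thus contribute at most $C\rho^{2/3}$ to $\|\psi\|_{3/2}$. The moduli of the other terms sum to at most $C\rho_z$. Hence $\rho_z^2\le C\rho_z^{3/2}$, and $\rho\le C$.

So at most $Ct$ of the $y_i$ lie in $[-t,t]$ for $t\le r_*$. Taking $t=r_*$ shows that $r_*\ge c\min(k,n-k)$. Therefore $|y_j|\ge c\min(|j-k|,k,n-k)$. Comparability of neighbouring spacings gives $|m_j-m_k|\ge c|y_j|$ for $j\ne k$, and Eq.~(\ref{span}) follows. \qed

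\end{document}
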